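\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\xd}{x^\dagger}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Projection methods for ill-posed problems\\
without uniformly bounded angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Kindermann, a projection method for a linear equation in
Hilbert spaces converges for all exact solutions precisely if certain angles
$\theta$ between subspaces stay away from zero. We extend this
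characterization to discretization levels that are chosen from the data.
First, we give necessary and sufficient conditions for the convergence of the
discrete solution of least norm within finite sets of levels; one-point sets
give back Kindermann's theorem. Our main result is an alternative for
least-squares projection with an arbitrary bounded operator, and for other
nested schemes. Either the discrete solutions tend to infinity in norm for some
exact solution, or a least-norm choice of the level yields a convergent
regularization method for all exact solutions. Without nestedness this
alternative can fail. Under a bounded overlap condition, a convergent choice
exists if and only if $\sum\sin^2\theta=\infty$. As an application,
least-squares polynomial fitting on $(-1,1)$ with a data-dependent degree
regularizes the first derivative in $L^2$, although the angles tend to zero,
while no choice of the degree regularizes the second derivative.
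\end{abstract}

\section{Introduction}
Let $A\neq0$ be a bounded linear operator between real or complex Hilbert
spaces $X$ and $Y$, with nullspace $N(A)$ and range $R(A)$. We want to recover
an \emph{exact solution} $\xd\in N(A)^\bot$ from the data $y=A\xd$ or from a
noisy version of them. The orthogonal projector onto a closed subspace $Z$ is
written $\Pi_Z$, and a dagger on an operator indicates its pseudoinverse.

Let $X_n\subset X$ and $Y_m\subset Y$ be increasing sequences of
finite-dimensional spaces with dense unions. Put $P_n=\Pi_{X_n}$,
$Q_m=\Pi_{Y_m}$, and $Q_\infty=I$. A \emph{level} is a pair $\la=(n,m)$ with
$n\in\N$ and $m\in\N\cup\{\infty\}$, and we set $|\la|=\min\{n,m\}$. The
general projection method is given by
\[
 A_\la=Q_mAP_n,\qquad T_\la=A_\la^\dagger A,\qquad x_\la=T_\la\xd .
\]
For $m=\infty$ it is called least-squares projection. We only consider levels
with $A_\la\ne0$, which includes all those with $|\la|$ large. The operator
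$T_\la$ is an oblique projection, and its angle $\theta_\la\in(0,\pi/2]$ is
defined by $\cos\theta_\la=\|\Pi_{R(T_\la)}\Pi_{N(T_\la)}\|$.

Kindermann \cite{Ki16} proved that \emph{global convergence}, i.e.,
$x_\la\to\xd$ for every $\xd$, holds if and only if these angles are bounded
away from zero. This settles the convergence of the whole family $x_\la$. It
does not settle whether the method is a regularization, because a
regularization method may choose its level from the data.

To make this precise, call a sequence of distinct levels $\la_j=(n_j,m_j)$
with $|\la_j|\to\infty$ a \emph{path}. Along a path we abbreviate the index
$\la_j$ to $j$. In accordance with \cite{EHN96}, a path is
\emph{regularizing} if there is a rule $j=j(\delta,y^\delta)$ such that
\begin{equation}\label{reg}
 \lim_{\delta\to0}\ \sup_{\|y^\delta-A\xd\|\le\delta}
 \|A_{j(\delta,y^\delta)}^\dagger y^\delta-\xd\|=0
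 \qquad\text{for all }\xd\in N(A)^\bot .
\end{equation}
We obtain the following results.
\begin{itemize}
\item {\bf Selection by least norm.} From each of a sequence of finite sets of
levels, take the discrete solution of least norm. Theorem~\ref{thwin}
characterizes the global convergence of this selection for the general
projection method. It contains Kindermann's theorem as the case of one-point
sets. Its angle condition involves only two vectors per level, and the bound
may depend on $\xd$.

\item {\bf An alternative.} Least-squares projection is regularizing if and
only if there is no $\xd$ with $\|x_j\|\to\infty$ (Theorem~\ref{thalt}). Thus,
if the discrete solutions have a bounded subsequence for every $\xd$, then for
every $\xd$ they have a subsequence converging to $\xd$ in norm. Neither
injectivity of $A$ nor any uniformity is assumed. The same holds for all paths
that are nested in the sense of Section~\ref{secalt}, but not for arbitrary
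paths (Theorem~\ref{thcounter}).

\item {\bf Admissible decay of the angles.} Under the bounded overlap
condition \eqref{overlap}, a path is regularizing if and only if
$\sum_j\sin^2\theta_j=\infty$ (Corollary~\ref{corsum}).
\end{itemize}

Section~\ref{sectwo} recalls earlier work and collects some lemmas. The results
above are proved in Section~\ref{secthree}, where part of Theorem~\ref{thwin}
is also extended to uniformly convex Banach spaces. Section~\ref{secfour}
contains the application to numerical differentiation and the counterexample,
and Section~\ref{secfive} concludes.

\section{Known and preliminary results}\label{sectwo}

\subsection{A review of earlier work}
Seidman \cite{Se80} showed that least-squares projection can diverge. The
equivalence of global convergence and uniform boundedness is classical; see
\cite{Na77,Du08}. The geometric criterion for the general method reads as
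follows \cite[Section~3.1]{Ki16}.

\begin{theorem}[Kindermann]\label{thki}
We have $x_{(n,m)}\to\xd$ as $n,m\to\infty$ for all $\xd\in N(A)^\bot$ if and
only if $\sup_\la\|T_\la\|<\infty$, and this holds if and only if
$\inf_\la\theta_\la>0$.
\end{theorem}

It is also shown in \cite{Ki16} that a sufficient condition of Vainikko and
H\"amarik \cite{VH85} is equivalent to these. For least-squares projection with
$\dim N(A)<\infty$, Du and Du \cite{DD14} characterize global convergence by a
uniform bound for another angle together with the space condition
\begin{equation}\label{space}
 \overline{\textstyle\bigcup_n (X_n\cap N(A))}=N(A).
\end{equation}

For a single $\xd$, norm convergence is equivalent to
$\limsup\|x_\la\|\le\|\xd\|$. This criterion goes back to Groetsch and Neubauer
\cite{GN88}, see also \cite{Du08,Ki16}, and it motivates our selection rule.
Boundedness for a single $\xd$ gives in general only weak convergence, and even
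that can fail without \eqref{space}. Later work includes sufficient conditions
for spaces spanned by training data \cite{AKS20}. For least-squares projection
in Banach spaces, H\"amarik, Kaltenbacher, Kangro, and Resmerita
\cite[Section~3]{HKKR16} give sufficient conditions for convergence with a
priori rules and with the discrepancy principle. These conditions also force
the whole sequence to converge for exact data.

Two ideas come from other fields. Expansions in which every vector is the limit
of its own subsequence of partial sums are known as bases with individual
brackets; see Kadets \cite{Ka90}. Property (ii) of Theorem~\ref{thalt} is the
counterpart of this notion. Furthermore, M\"uller and Vr\v{s}ovsk\'y
\cite{MV09} used plank theorems to produce orbits tending to infinity. The
necessary conditions in Theorem~\ref{thsum}(a) are obtained by their method,
and we claim no novelty for them. We need the following result \cite{Ba01}.

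\begin{theorem}[Ball]\label{thball}
Let $h_1,\dots,h_p$ be unit vectors in a complex Hilbert space, and let
$t_i\ge0$ with $\sum t_i^2=1$. Then some unit vector $x$ satisfies
$|\ip{x}{h_i}|\ge t_i$ for all $i$.
\end{theorem}

\subsection{Preliminary lemmas}
For $\la=(n,m)$ define
\[
 Z_\la=A^*Q_mAX_n,\quad M_\la=X_n\cap N(Q_mA),\quad
 \Pi_\la=\Pi_{M_\la},\quad K_\la=T_\la(I-P_n).
\]
The first lemma is essentially the description of $T_\la$ in \cite{Ki16}.

\begin{lemma}\label{lemproj}
$T_\la$ is the projection onto $X_n\cap M_\la^\bot$ along $Z_\la^\bot$. It
vanishes on $N(A)$ and on $M_\la$, and
\begin{equation}\label{split}
 T_\la=(P_n-\Pi_\la)+K_\la,\qquad
 \|T_\la\|=\frac1{\sin\theta_\la},\qquad \|K_\la\|=\cot\theta_\la .
\end{equation}
In particular, $T_\la v=(I-\Pi_\la)v$ and $\|T_\la v\|\le\|v\|$ for $v\in X_n$.
\end{lemma}
\begin{proof}
We have $T_\la x=0$ if and only if $Ax\perp Q_mAX_n$, i.e., $x\perp Z_\la$.
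Since $A_\la^\dagger=A_\la^\dagger Q_m$, the operator
$T_\la P_n=A_\la^\dagger A_\la=P_n-\Pi_\la$ is the orthogonal projector onto
$R(A_\la^\dagger)=X_n\cap M_\la^\bot$. This space contains $R(T_\la)$, so
$T_\la$ is a projection onto it. The formula for the norm of a nonzero
projection is standard; see, e.g., \cite[Lemma~3.3]{DD14}. Finally,
$T_\la T_\la^*=P_n-\Pi_\la+K_\la K_\la^*$ and $R(K_\la)\subset R(T_\la)$, whence
$\|T_\la\|^2=1+\|K_\la\|^2$.
\end{proof}

Put $d_\la(x)=\dist(x,Z_\la)$ and $r_\la=\xd-x_\la$. The \emph{local angle}
$\varphi_\la=\varphi_\la(\xd)\in[0,\pi/2]$ is defined by
\[
 \cos\varphi_\la=\frac{|\ip{x_\la}{r_\la}|}{\|x_\la\|\,\|r_\la\|},
\]
with $\varphi_\la=\pi/2$ if one of the two vectors is zero. Since
$x_\la\in R(T_\la)$ and $r_\la\in N(T_\la)$, we always have
$\varphi_\la\ge\theta_\la$.

\begin{lemma}\label{lemloc}
Let $\xd\in N(A)^\bot$ and $d_\la=d_\la(\xd)$. Then $d_\la\to0$ as
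$|\la|\to\infty$. Moreover, $\|\Pi_\la\xd\|\le d_\la$ and
\begin{gather}
 \bigl|\,\|x_\la\|^2-\|\xd\|^2-\|r_\la\|^2\bigr|\le2d_\la\|r_\la\|,\label{pyth}\\
 \|\xd\|^2-d_\la^2\le\|x_\la\|^2\sin^2\varphi_\la\le\|\xd\|^2.\label{sine}
\end{gather}
\end{lemma}
\begin{proof}
For $w\in X$, the vectors $A^*Q_mAP_nw\in Z_\la$ tend to $A^*Aw$. As $R(A^*A)$
is dense in $N(A)^\bot$, we get $d_\la\to0$. From $M_\la\perp Z_\la$ and
$r_\la\perp Z_\la$ we obtain $\|\Pi_\la\xd\|\le d_\la$ and
$|\ip{\xd}{r_\la}|\le d_\la\|r_\la\|$. The latter gives \eqref{pyth}. It also
gives \eqref{sine}, because
$\|x_\la\|\sin\varphi_\la=\dist(x_\la,\spn r_\la)=\dist(\xd,\spn r_\la)$.
\end{proof}

We also use two elementary facts. The second is Bang's lemma \cite{Ba51}.

\begin{lemma}\label{lemel}
{\rm(a)} If $\sum\|g_k\|^2<\infty$ and $|\ip{g_k}{g_i}|\le4^{-k}$ for $i<k$,
then $\sum g_k$ converges.

{\rm(b)} For finitely many unit vectors $h_i$ and numbers $t_i>0$, there are
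signs $s_i=\pm1$ such that $x=\sum s_it_ih_i$ satisfies $|\ip{x}{h_i}|\ge t_i$
for all $i$.
\end{lemma}
\begin{proof}
For (a), note that
$\|\sum_{k=p}^{p'}g_k\|^2\le\sum_{k\ge p}(\|g_k\|^2+2k4^{-k})$. For (b), choose
signs that maximize $\|x\|$. Expanding $\|x-2s_it_ih_i\|^2\le\|x\|^2$ gives
$s_i\operatorname{Re}\ip{x}{h_i}\ge t_i$.
\end{proof}

\section{Convergence results}\label{secthree}

\subsection{Global convergence of the least-norm selection}
A \emph{window} is a finite nonempty set $W$ of levels. Its stability constant
is
\[
 C(W)=\sup_{\|x\|\le1}\ \min_{\la\in W}\|T_\la x\| .
\]
For a \emph{sequence of windows} $W_k$ we always require that
$\min_{\la\in W_k}|\la|\to\infty$. We denote by $\hat x_k$ any element of least
norm in $\{x_\la:\la\in W_k\}$, and we put
\[
 \nu_k=\min\{n:(n,m)\in W_k\},\qquad D_k=\max_{\la\in W_k}d_\la(\xd).
\]
Then $\nu_k\to\infty$, and $D_k\to0$ by Lemma~\ref{lemloc}.

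\begin{theorem}\label{thwin}
For every sequence of windows, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\hat x_k\to\xd$ for all $\xd\in N(A)^\bot$.
\item[\rm(b)] $\sup_k\|\hat x_k\|<\infty$ for all $\xd\in N(A)^\bot$.
\item[\rm(c)] $\sup_kC(W_k)<\infty$.
\item[\rm(d)] $\liminf_k\max_{\la\in W_k}\varphi_\la(\xd)>0$ for all
$\xd\in N(A)^\bot$.
\item[\rm(e)] $\lim_k\max_{\la\in W_k}\varphi_\la(\xd)=\pi/2$ for all
$\xd\in N(A)^\bot$.
\end{enumerate}
Whether or not they hold, we have
\begin{equation}\label{oracle}
\begin{split}
 \|\hat x_k-\xd\|&\le\min_{\la\in W_k}\|x_\la-\xd\|+2D_k\\
 &\le(C(W_k)+1)\|(I-P_{\nu_k})\xd\|+3D_k .
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Let $\hat r=\xd-\hat x_k$. For $\la\in W_k$, \eqref{pyth} and
$\|\hat x_k\|\le\|x_\la\|$ imply
\[
 \|\hat r\|^2-2D_k\|\hat r\|\le\|r_\la\|^2+2D_k\|r_\la\|.
\]
Adding $D_k^2$ and taking square roots gives the first inequality in
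\eqref{oracle}. With $w=(I-P_{\nu_k})\xd$, Lemma~\ref{lemproj} yields
\[
 x_\la-\xd=T_\la w-(I-\Pi_\la)w-\Pi_\la\xd\qquad(\la\in W_k).
\]
Choosing $\la$ with $\|T_\la w\|\le C(W_k)\|w\|$ gives the second inequality.
Hence (c) implies (a).

If (a) holds and $\xd\ne0$, then the left inequality in \eqref{sine}, taken at
the level of $\hat x_k$, gives the limit in (e). The case $\xd=0$ is trivial.
Clearly (e) implies (d), and (d) implies (b) by the right inequality in
\eqref{sine}.

Assume (b), and put $q_k(x)=\min_{\la\in W_k}\|T_\la x\|$. These functions are
continuous, positively homogeneous, and constant on cosets of $N(A)$. Thus
$\sup_kq_k(x)<\infty$ for all $x\in X$. They need not be subadditive, but
Lemma~\ref{lemproj} shows that
\begin{equation}\label{shift}
 |q_k(x+v)-q_k(x)|\le\|v\|\qquad(x\in X,\ v\in X_{\nu_k}).
\end{equation}
By Baire's theorem, all $q_k$ are bounded by one constant $L$ on a closed ball
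of some radius $\rho>0$. After shrinking the ball, we may take its center $v$
in $\bigcup_nX_n$. Then \eqref{shift} gives $C(W_k)\le(L+\|v\|)/\rho$ for all
large $k$. Each of the remaining constants is finite, so (c) holds.
\end{proof}

\begin{remark}
For $W=\{\la\}$ we have $C(W)=1/\sin\theta_\la$. Applied to all sequences of
one-point windows, the theorem shows that global convergence is equivalent to
$\liminf_{|\la|\to\infty}\theta_\la>0$. This is Theorem~\ref{thki}, since
$\|T_\la\|$ is bounded when one index is fixed. Indeed, $A_\la$ then converges
in norm and eventually has the rank of its limit, so $A_\la^\dagger$ converges.
For larger windows, (c) can hold although $\theta_\la\to0$; see
Section~\ref{secfour}.
\end{remark}

\subsection{An alternative for nested paths}\label{secalt}
So far the windows were given. We now ask when suitable windows exist. Call a
path \emph{nested} if
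\begin{enumerate}
\item[(N1)] $n_j\le n_{j+1}$ and $Z_j\subset Z_{j+1}$ for all $j$, and
\item[(N2)] $A$ is injective, or $M_j\subset M_{j+1}$ for all $j$.
\end{enumerate}
Least-squares projection is nested for every $A$, since then
$Z_j=A^*AX_{n_j}$ and $M_j=X_{n_j}\cap N(A)$. So is a Petrov--Galerkin scheme,
where $n_j$ and $m_j$ increase and $Q_{m_j}A:X_{n_j}\to Y_{m_j}$ is bijective,
since then $Z_j=A^*Y_{m_j}$ and $M_j=\{0\}$. For injective $A$ it suffices that
these maps are onto.

\begin{theorem}\label{thalt}
Consider the following properties of a path.
\begin{enumerate}
\item[\rm(i)] The path is regularizing.
\item[\rm(ii)] $\liminf_j\|x_j-\xd\|=0$ for all $\xd\in N(A)^\bot$.
\item[\rm(iii)] The path contains a sequence of windows with
$\sup_kC(W_k)<\infty$.
\item[\rm(iv)] There is no $\xd\in N(A)^\bot$ with $\|x_j\|\to\infty$.
\item[\rm(v)] There is no $\xd\in N(A)^\bot$ with $\varphi_j(\xd)\to0$.
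\end{enumerate}
For every path,
{\rm(i)}$\Leftrightarrow${\rm(ii)}$\Leftrightarrow${\rm(iii)}$\Rightarrow${\rm(iv)}$\Leftrightarrow${\rm(v)}.
Under {\rm(iii)}, a rule satisfying \eqref{reg} is obtained by minimizing
$\|A_\la^\dagger y^\delta\|$ over a window $W_{k(\delta)}$ that depends only on
$\delta$.

For a nested path, and in particular for least-squares projection, all five
properties are equivalent. If they fail, then $\|x_j\|\to\infty$ for a dense
set of $\xd\in N(A)^\bot$.
\end{theorem}

The main step is (iv)$\Rightarrow$(ii). Here we must construct an exact solution
whose discrete solutions are large at \emph{all} late levels, whereas the
uniform boundedness principle only makes them large along a subsequence. The
construction rests on the identities
\begin{equation}\label{nest}
 T_jT_l=T_j\quad(j\le l),\qquad T_jT_l=(I-\Pi_j)T_l\quad(j\ge l),
\end{equation}
which follow from (N1) and Lemma~\ref{lemproj}. We write $B=\Pi_{N(A)^\bot}$,
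so that $T_jB=T_j$. The first lemma deals with the nullspace.

\begin{lemma}\label{lemnull}
If a nested path satisfies {\rm(iv)}, then $\Pi_jz\to z$ for all $z\in N(A)$.
\end{lemma}
\begin{proof}
There is nothing to prove for injective $A$, so let the $M_j$ increase. Then
$M_j\subset N(Q_{m_l}A)$ for all $l\ge j$, and hence $M_j\subset N(A)$. If the
assertion fails, there is a unit vector $z\in N(A)$ orthogonal to all $M_j$.
Put $f(u)=\ip{u}{z}$. Both $B$ and $f$ vanish on every $M_j$, so
\begin{equation}\label{frozen}
 BT_jw=Bw,\qquad f(T_jw)=f(w)\qquad(w\in X_{n_l},\ j\ge l).
\end{equation}

\emph{Step 1.} We claim that for all $p\in\N$ and $\varepsilon>0$ there are
$l>p$ and $w\in X_{n_l}$ with
\begin{equation}\label{block}
\begin{gathered}
 T_pw=0,\qquad f(w)=1,\qquad\|Bw\|\le\varepsilon,\\
 \varepsilon|f(T_jw)|\le\|BT_jw\|\quad\text{for all }j<l .
\end{gathered}
\end{equation}
Since $T_pz=0$, the vectors $(I-T_p)P_nz$ tend to $z$ as $n\to\infty$. Hence one
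of them, say $u$, satisfies $\|Bu\|<\varepsilon|f(u)|$. It lies in
$\bigcup_nX_n$, and $T_pu=0$. The inequality
\[
 \|BT_ju\|<\varepsilon|f(T_ju)|
\]
holds for large $j$ by \eqref{frozen}. It fails for $j\le p$, where $T_ju=0$ by
\eqref{nest}. Let $l$ be the first index for which it holds, and put
$w=T_lu/f(T_lu)$. By \eqref{nest}, $T_jw=T_ju/f(T_lu)$ for $j\le l$, and
\eqref{block} follows.

\emph{Step 2.} Let $\varepsilon_k=k^{-2/3}$ and $l_0=1$. For $k=1,2,\dots$,
choose $p_k\ge l_{k-1}$ with $d_{p_k}(Bw_i)\le4^{-k}$ for all $i<k$, which is
possible by Lemma~\ref{lemloc}. Then take $l_k>p_k$ and $w_k$ from Step~1 with
$p=p_k$ and $\varepsilon=\varepsilon_k$. Since $T_{p_k}Bw_k=0$, we have
$Bw_k\perp Z_{p_k}$, and so $|\ip{Bw_k}{Bw_i}|\le4^{-k}$ for $i<k$. By
Lemma~\ref{lemel}(a), the series
\[
 \xd=\sum_kBw_k
\]
converges in $N(A)^\bot$. Let $b$ bound the norms of its partial sums.

Let $l_{k-1}\le j<l_k$. For $i>k$ we have $j<p_i$ and thus $T_jw_i=0$. For $i<k$
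we can use \eqref{frozen}. Therefore
\[
 f(x_j)=k-1+f(T_jw_k),\qquad Bx_j=\sum_{i<k}Bw_i+BT_jw_k .
\]
The last property in \eqref{block} now gives
\[
 k-1\le\|x_j\|+\frac{\|BT_jw_k\|}{\varepsilon_k}
 \le\frac{2\|x_j\|+b}{\varepsilon_k}.
\]
Since $(k-1)\varepsilon_k\to\infty$, we get $\|x_j\|\to\infty$, contrary to (iv).
\end{proof}

The second lemma amplifies an error that stays away from zero.

\begin{lemma}\label{lemamp}
For a nested path, {\rm(iv)} implies {\rm(ii)}.
\end{lemma}
\begin{proof}
Suppose that, for some $\xd$, the errors $r_j=\xd-x_j$ satisfy
$\liminf_j\|r_j\|>0$. By (iv) there is a bounded subsequence $g_k=r_{j_k}$. It
tends weakly to zero. Indeed, for $u\in N(A)^\bot$ we have
$|\ip{g_k}{u}|\le\|g_k\|d_{j_k}(u)\to0$. For $z\in N(A)$, the relations
$\xd\perp z$ and $x_j\perp M_j$, together with Lemma~\ref{lemnull}, give
\[
 \ip{g_k}{z}=-\ip{x_{j_k}}{z-\Pi_{j_k}z}\to0 .
\]
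Passing to a further subsequence, we may assume that $|\ip{g_k}{g_i}|\le4^{-k}$
for $i<k$. By Lemma~\ref{lemel}(a), $x=\sum_kg_k/k$ converges. Let $b$ bound the
norms of its partial sums.

By \eqref{nest}, $T_jg_k=0$ for $j\le j_k$, while for $j>j_k$,
\[
 T_jg_k=x_j-(I-\Pi_j)(\xd-g_k)=(\Pi_j\xd-r_j)+(I-\Pi_j)g_k .
\]
The first term on the right does not depend on $k$. With
$H_j=\sum_{k:\,j_k<j}1/k$ we obtain
\[
 T_jx=H_j(\Pi_j\xd-r_j)+(I-\Pi_j)\sum_{k:\,j_k<j}\frac{g_k}{k}.
\]
Hence $\|T_jx\|\ge H_j(\|r_j\|-d_j(\xd))-b\to\infty$, and the exact solution
$Bx$ violates (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thalt}]
(i)$\Rightarrow$(ii). Taking $y^\delta=A\xd$ and $\delta=1/i$ in \eqref{reg}, we
find indices $j_i$ with $x_{j_i}\to\xd$. If they are unbounded, we are done.
Otherwise $\xd=x_l\in X_{n_l}$ for some $l$. Then $r_j=\Pi_j\xd$ for large $j$,
and this tends to zero.

(ii)$\Rightarrow$(iii). Fix $k$. Since $T_j$ has finite rank, the sets
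$\{x:\|T_jx\|<2\}$, $j\ge k$, are weakly open. By (ii) and $T_jB=T_j$, they
cover the closed unit ball of $X$, which is weakly compact. The levels of a
finite subcover form a window $W_k$ with $C(W_k)\le2$.

(iii)$\Rightarrow$(i). Let $k(\delta)$ be the largest $k\le1/\delta$ such that
$\|A_\la^\dagger\|\le\delta^{-1/2}$ for all $\la\in W_k$, and let $k(\delta)=1$
if there is none. Then $k(\delta)\to\infty$ as $\delta\to0$. Let $\la$ minimize
$\|A_\la^\dagger y^\delta\|$ over $W_k$, where $k=k(\delta)$. For small $\delta$
we have
\[
 \|A_\la^\dagger y^\delta-x_\la\|\le\sqrt\delta,\qquad
 \|x_\la\|\le\|\hat x_k\|+2\sqrt\delta .
\]
By \eqref{pyth},
\[
 (\|r_\la\|-D_k)^2\le(\|\hat x_k\|+2\sqrt\delta)^2-\|\xd\|^2+D_k^2 .
\]
The right-hand side does not depend on $y^\delta$, and it tends to zero by
Theorem~\ref{thwin}. This proves \eqref{reg}.

Obviously (ii) implies (iv). By \eqref{sine},
$\|x_j\|\sin\varphi_j\to\|\xd\|$. Since $\xd=0$ violates neither (iv) nor (v),
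these two properties are equivalent. For nested paths, Lemma~\ref{lemamp} gives
the remaining implication.

Finally, let $\|T_j\xd\|\to\infty$. For $t>0$, $v\in\bigcup_nX_n$, and large $j$,
we have $\|T_j(Bv+t\xd)\|\ge t\|T_j\xd\|-\|v\|$. The vectors $Bv+t\xd$ are dense
in $N(A)^\bot$, which proves the last assertion.
\end{proof}

\subsection{Conditions on the decay of the angles}
The windows in the last proof came from a compactness argument. We now give a
criterion by which they can be found explicitly. For a window $W$ let
\[
 \sigma(W)=\sum_{\la\in W}\sin^2\theta_\la,\qquad
 \beta(W)=\Bigl\|\sum_{\la\in W}\sin^2\theta_\la\,K_\la^*K_\la\Bigr\| .
\]
Each term in the second sum has norm $\cos^2\theta_\la\le1$. Thus $\beta(W)$
measures the overlap of the directions that are amplified at the different
levels. In particular, $\beta(W)\le1$ for one-point windows, so the next theorem
also contains Theorem~\ref{thki}.

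\begin{theorem}\label{thsum}
{\rm(a)} Every window satisfies $C(W)\sum_{\la\in W}\sin\theta_\la\ge1$. In
complex spaces, also $C(W)^2\sigma(W)\ge1$.

{\rm(b)} In real or complex spaces,
\[
 C(W)\le1+\sqrt{\beta(W)/\sigma(W)},
\]
and if $\sigma(W)<\frac12$, then $4\beta(W)\sigma(W)(C(W)+1)^2\ge1$.

Consequently, for a sequence of windows with $\sup_k\beta(W_k)<\infty$, we have
$\hat x_k\to\xd$ for all $\xd\in N(A)^\bot$ if and only if
\[
 \inf_k\sum_{\la\in W_k}\sin^2\theta_\la>0 .
\]
\end{theorem}
\begin{proof}
We omit the argument $W$. If $h$ is a unit right singular vector belonging to
the largest singular value of a finite-rank operator $F$, then
$\|Fx\|\ge\|F\|\,|\ip{x}{h}|$ for all $x$.

(a) Take such vectors $h_\la$ for the operators $T_\la$. Lemma~\ref{lemel}(b)
with $t_\la=\sin\theta_\la$ gives an $x$ with $\|x\|\le\sum\sin\theta_\la$ and
$\|T_\la x\|\ge1$ for all $\la\in W$. In the complex case, Theorem~\ref{thball}
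with $t_\la=\sigma^{-1/2}\sin\theta_\la$ gives a unit vector $x$ with
$\|T_\la x\|\ge\sigma^{-1/2}$ for all $\la\in W$.

(b) By \eqref{split}, $\|T_\la x-K_\la x\|\le\|x\|$. The upper bound for $C$
therefore follows from
\begin{equation}\label{mean}
 \sigma\min_{\la\in W}\|K_\la x\|^2
 \le\sum_{\la\in W}\sin^2\theta_\la\|K_\la x\|^2\le\beta\|x\|^2 .
\end{equation}
Now let $\sigma<\frac12$, so that $\cos^2\theta_\la>\frac12$ on $W$. This time
take the singular vectors $h_\la$ for the operators $K_\la$. From \eqref{mean}
we get $\sum|\ip{x}{h_\la}|^2\le2\beta\|x\|^2$. By duality,
$\|\sum c_\la h_\la\|^2\le2\beta\sum|c_\la|^2$ for all scalars $c_\la$.
Lemma~\ref{lemel}(b) with $t_\la=\tan\theta_\la$ gives an $x$ with
$\|x\|^2\le4\beta\sigma$ and
\[
 1\le\min_{\la\in W}\|K_\la x\|\le(C+1)\|x\| .
\]
This proves (b). The last assertion follows from (b) and Theorem~\ref{thwin}.
\end{proof}

\begin{corollary}\label{corsum}
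A regularizing path satisfies $\sum_j\sin\theta_j=\infty$, and in complex spaces
$\sum_j\sin^2\theta_j=\infty$. Suppose that, for some constant $\beta$,
\begin{equation}\label{overlap}
 \sum_j\sin^2\theta_j\,\|K_jx\|^2\le\beta\|x\|^2\qquad\text{for all }x\in X .
\end{equation}
Then, in real or complex spaces, the path is regularizing if and only if
$\sum_j\sin^2\theta_j=\infty$. In that case, any sequence of windows in the path
with $\inf_k\sigma(W_k)>0$ can be used in Theorem~\ref{thalt}.
\end{corollary}
\begin{proof}
A series with positive terms diverges if and only if there are finite sets of
arbitrarily late terms whose sums stay away from zero. Now combine
Theorem~\ref{thsum} with the equivalence of (i) and (iii) in
Theorem~\ref{thalt}.
\end{proof}

\subsection{An extension to Banach spaces}
The Baire argument for Theorem~\ref{thwin} did not use the linearity of
$T_\la$. It therefore also gives a necessary and sufficient condition in Banach
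spaces, where least-squares projection is nonlinear.

In this subsection only, $X$ is a uniformly convex Banach space and $Y$ is a
Banach space. The spaces $X_n$ are as before. If levels with finite $m$ are
used, we assume that the $Q_m$ are bounded linear projections with
$Q_iQ_m=Q_i$ for $i\le m$ and $Q_my\to y$ for all $y\in Y$. An exact solution is
now an element $\xd$ of least norm in $\xd+N(A)$.

Let $S_\la(x)$ be the set of minimizers of $\|Q_mA(v-x)\|$ over $v\in X_n$. It is
nonempty, closed, and convex. Let $T_\la(x)$ be its element of least norm, and
define $x_\la$, $\hat x_k$, $q_k$, and $C(W)$ as before.

\begin{proposition}
In this setting, for every sequence of windows, the following are equivalent:
$\hat x_k\to\xd$ for all exact solutions; $(\hat x_k)$ is bounded for all exact
solutions; $\sup_kC(W_k)<\infty$.
\end{proposition}
\begin{proof}
The set $S_\la(x)$ depends only on $Ax$, and $S_\la(tx+v)=tS_\la(x)+v$ for $t>0$
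and $v\in X_n$. Hence $q_k$ is positively homogeneous, is constant on cosets of
$N(A)$, and satisfies \eqref{shift}. If $u_i\to x$, then every cluster point of
$T_\la(u_i)$ lies in $S_\la(x)$. As $X_n$ is finite-dimensional, $q_k$ is lower
semicontinuous. Moreover, $T_\la(x)$ is the least-norm preimage in $X_n$ of
$Q_mAT_\la(x)$, a vector of norm at most $2\|Q_mAx\|$. So each $C(W_k)$ is
finite. The proof of (b)$\Rightarrow$(c) in Theorem~\ref{thwin} now applies
without change.

Conversely, let $C=\sup_kC(W_k)<\infty$. By \eqref{shift},
$\|\hat x_k\|\le\|v\|+C\|\xd-v\|$ for $v\in X_{\nu_k}$, so
$\limsup\|\hat x_k\|\le\|\xd\|$. At the level $(n,m)$ of $\hat x_k$,
\[
 \|Q_mA(\hat x_k-\xd)\|\le\|Q_mA\|\dist(\xd,X_n)\to0,
\]
because the $Q_m$ are uniformly bounded. By the assumptions on the $Q_m$, every
weak cluster point $u$ of $(\hat x_k)$ satisfies $Au=A\xd$. Since also
$\|u\|\le\|\xd\|$, we have $u=\xd$. Thus $\hat x_k$ converges weakly to $\xd$,
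and uniform convexity gives convergence in norm. The remaining implication is
trivial.
\end{proof}

\section{Examples and a counterexample}\label{secfour}
We return to Hilbert spaces. The first example shows that the borderline case of
Corollary~\ref{corsum} occurs in a standard method.

\begin{example}[First derivative]\label{exone}
Let $X=Y=L^2(-1,1)$, let $Ax$ be the primitive of $x$ with mean zero, and let
$X_n$ consist of the polynomials of degree less than $n$, where $n\ge2$.
Least-squares projection gives $x_n=(\pi_ny)'$, where $\pi_ny$ is the best
$L^2$-approximation of $y$ by a polynomial of degree at most $n$. It is well
known that $\pi_n$ is not uniformly bounded in $H^1$; cf.\ \cite{CQ82}.

The Legendre polynomials satisfy
\[
 \|L_k\|^2=\frac2{2k+1},\qquad\|L_k'\|^2=k(k+1),\qquad
 AL_k=\frac{L_{k+1}-L_{k-1}}{2k+1}\quad(k\ge2).
\]
Hence $T_nL_n=-L_{n-1}'/(2n+1)$ and $T_nL_{n+1}=-L_n'/(2n+3)$, while $T_nL_k=0$
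for $k\ge n+2$. The first two vectors have opposite parity and are thus
orthogonal. With $\xi_k=\ip{x}{L_k}/\|L_k\|$ we find
\[
 \|K_nx\|^2=\frac{n(n-1)}{4n+2}|\xi_n|^2+\frac{n(n+1)}{4n+6}|\xi_{n+1}|^2 .
\]
The second coefficient is the larger one and hence equals $\cot^2\theta_n$.
Therefore
\[
 \sin^2\theta_n=\frac{4n+6}{(n+2)(n+3)}\sim\frac4n ,
\]
and \eqref{overlap} holds with $\beta=2$.

Since $\theta_n\to0$, no fixed subsequence of degrees gives global convergence.
Nevertheless, the method is regularizing by Corollary~\ref{corsum}. By
Theorem~\ref{thsum}, the least-norm selection from the windows
$\{a_k,\dots,b_k\}$, $a_k\to\infty$, converges globally if and only if
$\liminf b_k/a_k>1$. For instance, among the fits of degrees $k,\dots,2k$ it
suffices to take the one whose derivative has the least norm.
\end{example}

\begin{example}[Second derivative]
With the same spaces, let $Ax$ be the second primitive of $x$ that is orthogonal
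to the affine functions. Then $x_n=(\pi_{n+1}y)''$, and integrating twice gives
\[
 T_nL_{n+3}=\frac{L_{n+1}''}{(2n+5)(2n+7)} .
\]
We have $L_{n+1}''(1)=n(n+1)(n+2)(n+3)/8$. The Legendre expansion shows that
$|v(1)|\le n\|v\|/\sqrt2$ for $v\in X_n$. Together these give
$\|T_n\|\ge cn^{3/2}$ with some $c>0$, so $\sum\sin\theta_n<\infty$. Hence no
rule for the degree satisfies \eqref{reg}, and $\|x_n\|\to\infty$ for a dense
set of exact solutions.
\end{example}

In the rest of this section, $X$ has an orthonormal basis
$u_1,e_1,u_2,e_2,\dots$, and
\begin{equation}\label{coord}
 X_k=\spn\{u_1,e_1,\dots,u_{k-1},e_{k-1},u_k\}.
\end{equation}

\begin{example}[Prescribed angles]
Given any numbers $\theta_k\in(0,\pi/2]$, let
\[
 Au_k=2^{-k}\sin\theta_k\,u_k,\qquad
 Ae_k=2^{-k}(\cos\theta_k\,u_k+\sin\theta_k\,e_k).
\]
This operator is compact and injective, and $AX_k=X_k$. For least-squares
projection, $K_kx=\cot\theta_k\ip{x}{e_k}u_k$. So the angles are the given ones,
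and \eqref{overlap} holds with $\beta=1$. Thus every sequence of angles with
$\sum\sin^2\theta_k=\infty$ occurs in a regularizing method.

Without \eqref{overlap}, divergence of this series is not sufficient. Following
Du \cite{Du08}, take $Ax=x-\ip{x}{z}z$ with a unit vector
$z\notin\bigcup_kX_k$. By Lemma~\ref{lemnull}, least-squares projection is not
regularizing. With $s_k=\dist(z,X_k)$, minimizing $\|v-x-tz\|$ over $v\in X_k$
and scalars $t$ gives $K_kx=-s_k^{-2}\ip{(I-P_k)x}{z}P_kz$. Hence
$\sin\theta_k=s_k$, which can tend to zero arbitrarily slowly.
\end{example}

Finally, we show that nestedness cannot be dropped from Theorem~\ref{thalt},
and that the first assertion of Corollary~\ref{corsum} has the best exponent for
general paths in real spaces.

\begin{theorem}\label{thcounter}
Each of the following occurs for some compact injective operator between real
Hilbert spaces and some path with nondecreasing $n_j$ and $m_j$.
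\begin{enumerate}
\item[\rm(a)] For every $\xd$, the sequence $(x_j)$ has a bounded subsequence,
but the path is not regularizing.
\item[\rm(b)] The path is regularizing, but $\sum_j\sin^p\theta_j<\infty$ for
all $p>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the spaces \eqref{coord} and write $\xi_k=\ip{x}{e_k}$. For each $k$, let
vectors $g_{k,1},\dots,g_{k,J_k}\in\spn\{e_k,e_{k+1}\}$ be given. Put $g_{k,0}=0$
and $f_{k,i}=ig_{k,i}-(i-1)g_{k,i-1}$, so that $g_{k,i}$ is the mean of
$f_{k,1},\dots,f_{k,i}$. Define
\[
 F_kx=\rho_k\bigl(\ip{x}{u_k+f_{k,i}}\bigr)_{i=1}^{J_k},\qquad
 E_kx=2^{-k}\bigl(\ip{x}{u_k},\xi_k\bigr),
\]
where $\rho_k>0$ is so small that $\|F_k\|\le2^{-k}$. Then
\[
 Ax=(F_1x,E_1x,F_2x,E_2x,\dots)\in Y=\ell^2
\]
defines a compact injective operator. Let $Y_m$ be spanned by the first $m$ unit
vectors. The level $\la(k,i)$ uses the space $X_k$ and the data up to the $i$th
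entry of $F_kx$. In lexicographic order, these levels form a path with
nondecreasing indices.

Write $v\in X_k$ as $v=P_kx+h+au_k$ with $h\in\spn\{u_l,e_l:l<k\}$. At the level
$\la(k,i)$, the squared residual $\|Q_mA(v-x)\|^2$ equals
\[
 \sum_{l<k}\bigl(\|F_l(h-\xi_ke_k)\|^2+\|E_lh\|^2\bigr)
 +\rho_k^2\sum_{i'\le i}\bigl(a-\ip{x}{f_{k,i'}}\bigr)^2 .
\]
The two sums are minimized separately, and the second gives
$a=\ip{x}{g_{k,i}}$. The first is at least $4^{1-k}\|h\|^2$, and for $h=0$ it is
at most $4^{1-k}\xi_k^2$. Consequently,
\begin{equation}\label{model}
 T_{\la(k,i)}x=P_kx+\ip{x}{g_{k,i}}u_k+h,\qquad\|h\|\le|\xi_k| .
\end{equation}

(a) Let the $g_{k,i}$ enumerate the vectors
$(1-\tau)2^ke_k+\tau2^{k+1}e_{k+1}$ with $\tau\in2^{-k}\mathbb Z$ and
$|\tau|\le2^k$. With $\alpha_k=2^k\xi_k$, the coefficient of $u_k$ in
\eqref{model} is
\[
 \ip{x}{g_{k,i}}=\alpha_k+\tau(\alpha_{k+1}-\alpha_k).
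\]
If $|\alpha_k|\le2^k|\alpha_{k+1}-\alpha_k|$, then this affine function of $\tau$
has a zero in $[-2^k,2^k]$. At a neighboring grid point, its modulus is at most
$2^{-k}|\alpha_{k+1}-\alpha_k|\le3\|x\|$. If this case occurs for infinitely many
$k$, we have a bounded subsequence. Otherwise
$|\alpha_{k+1}|\le(1+2^{-k})|\alpha_k|$ for all large $k$. Then $(\alpha_k)$ is
bounded, and the levels with $\tau=0$ give a bounded subsequence.

For $\xd=\sum_k2^{-k}e_k$, however, all $\alpha_k$ equal $1$, and \eqref{model}
shows that $\|x_j-\xd\|\to1$. So property (ii) of Theorem~\ref{thalt} fails, and
with it (i).

(b) Let $J_k=2^k$ and
$g_{k,i}=2^k\bigl(\cos(2^{-k}\pi i)\,e_k+\sin(2^{-k}\pi i)\,e_{k+1}\bigr)$. For
all $x$ and $k$, some $i$ satisfies $|\ip{x}{g_{k,i}}|\le\frac\pi2\|x\|$. By
\eqref{model}, the windows $W_k=\{\la(k,i):1\le i\le2^k\}$ have $C(W_k)\le4$, so
the path is regularizing. On the other hand, \eqref{model} with $x=g_{k,i}$ gives
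$\|T_{\la(k,i)}\|\ge2^k$. Hence
$\sum_j\sin^p\theta_j\le\sum_k2^{k(1-p)}<\infty$ for $p>1$.
\end{proof}

\section{Conclusion}\label{secfive}
Uniformly bounded angles are the one-point case of a criterion for the
least-norm selection from windows of levels, and the existence of windows
satisfying this criterion characterizes the regularizing paths. For
least-squares projection and other nested paths, the only obstruction is an
exact solution whose discrete solutions tend to infinity. Under bounded overlap,
the angles may degenerate as long as $\sum\sin^2\theta_j$ diverges, and
Example~\ref{exone} shows that this covers a standard method to which the
uniform criterion does not apply.

We have not determined the largest admissible decay of the angles for
least-squares projection in real spaces without \eqref{overlap}. There we only
know that $\sum\sin\theta_j=\infty$ is necessary and that every sequence with
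$\sum\sin^2\theta_j=\infty$ can occur.

\end{document}
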